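# Why is typical-case posterior inference hard if pseudorandom generators exist? A short proof

Claude

*Autonomous unpublished manuscript*

## 1 Posterior inference and computation

### 1.1 Posterior inference

A probabilistic model $P$ relates a hidden quantity $X$ to an observation $Y$. Having seen a value $y$ of positive probability, we would like to know

$$P(X=x\mid Y=y)=\frac{P(X=x,\,Y=y)}{P(Y=y)}.$$

One modest goal is to estimate this number within additive error $\epsilon$, allowing failure on a set of observations whose probability under the model is less than $\rho$. Matheos [7, Theorem 2] proved that, for $\epsilon<1/2$ and $\rho<1/4$, no polynomial-time algorithm achieves this in all Bayesian networks, provided there is a secure pseudorandom generator whose invertible stretch function satisfies $l(n)-n\to\infty$. This note gives a shorter proof of that theorem, which also covers $\epsilon=1/2$.

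### 1.2 One observed string or two

The network in [7] displays one string, either pseudorandom or uniform, and the hidden bit records which. A pseudorandom string could always have come from the uniform branch, so the posterior is never exactly 1. The proof must therefore evaluate the posterior by Bayes' rule, bound its distance from 1, and compare that distance with $1/2-\epsilon$. It then estimates four separate acceptance probabilities, and repeats the estimates with majority voting to handle probabilistic algorithms.

My network displays *both* strings, and the hidden bit records their order. On almost every run the observation determines that bit, so the posterior is exactly 0 or 1 and there is nothing to estimate. One argument, with one call to the inference algorithm, then covers the deterministic and probabilistic cases together.

## 2 Background for the main result

The definitions are those of [7].

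### 2.1 Graphical models and inference problems

**Definition 1.** A **Bayesian network** is a directed acyclic graph of binary variables, with a table for each variable giving its distribution conditional on its parents. The product of the tables is the joint distribution $P$. An **inference problem schema** $I$ is a network together with a list $X$ of query variables and a list $Y$ of observed variables.

Call a network **elementary** if all in-degrees are at most 2 and all table entries lie in $\{0,1/2,1\}$. A Boolean circuit with gates of fan-in at most 2, fed with independent fair bits, is an elementary network. Its inputs are parentless variables, and each gate is a variable whose table is the gate's truth table.

### 2.2 Typical-case inference algorithms

**Definition 2.** A **typical-case additive PMF approximation algorithm with tolerances** $(\epsilon,\rho)$ is a probabilistic algorithm $A$ that maps triples $(I,y,x)$ to rational numbers and meets the following guarantee. For each schema $I$ and query value $x$, there is a set $\mathcal Y_{\rm good}$ of observations with $P(Y\in\mathcal Y_{\rm good})>1-\rho$ such that

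$$\Pr\big[\,|A(I,y,x)-P(X=x\mid Y=y)|<\epsilon\,\big]>2/3\qquad\text{for all }y\in\mathcal Y_{\rm good}.$$

The probability is over the coins of $A$. Deterministic algorithms are the special case that uses no coins.

A polynomial-time $A$ may be assumed to return a number within its time bound on every input, including observations of probability zero. If it does not, stop it and return 0.

When accuracy is demanded on every observation, Dagum and Luby [3] showed that the problem is NP-hard for $\epsilon<1/2$. For observations drawn from the model, the connection between prediction and one-way functions goes back to Impagliazzo and Levin [6]. More recently, Liu [9] proved average-case hardness of Bayesian decision making from a different assumption, $\mathsf{BPP}\ne\mathsf{SZK}$.

### 2.3 One-way functions and pseudorandom generators

**Definition 3.** A **secure pseudorandom generator** (PRG) with stretch $l$ is a polynomial-time function $G$, mapping $n$-bit strings to $l(n)$-bit strings, such that every probabilistic polynomial-time test $B$ satisfies

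$$\big|\Pr[B(G(S))\text{ accepts}]-\Pr[B(Z)\text{ accepts}]\big|\longrightarrow 0\qquad(n\to\infty).$$

Here $S$ is uniform on $\{0,1\}^n$ and $Z$ is uniform on $\{0,1\}^{l(n)}$.

I use one textbook fact in the proof of the theorem. For a polynomial-time $G$, a circuit of fan-in at most 2 computing $G$ on $n$-bit inputs can be written down in time $\mathrm{poly}(n)$ [1, Theorem 6.6 and Remark 6.7].

A **one-way function** is a polynomial-time function for which every probabilistic polynomial-time algorithm has negligible probability of finding a preimage of the image of a uniform input. The next result is needed only for the corollary.

**Proposition 1.** (Håstad, Impagliazzo, Levin and Luby [5]; see [1, Theorem 9.9].) If one-way functions exist, then so does a secure PRG with stretch $l(n)=n^2$.

The tools below are classical. Goldreich [4] showed that PRGs exist exactly when there are efficiently samplable distributions that are statistically far apart but computationally indistinguishable. Bubeck, Lee, Price and Razenshteyn [2] used the one-string problem as a hard classification task. My two-string network is Naor's bit commitment [8] in other coordinates: in the notation of Section 3, putting $r=G(S)\oplus U$ turns the observation into the commitment $(r,\,G(S)\oplus X\cdot r)$. The test $B$ follows the standard pattern for proving that such a commitment hides its bit. What I contribute is the use of this construction to simplify the proof in [7].

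## 3 Main result

**Theorem 2.** Let $\epsilon\le 1/2$ and $\rho<1/4$. Suppose some polynomial-time algorithm $A$, deterministic or probabilistic, satisfies Definition 2 with tolerances $(\epsilon,\rho)$, even just on elementary networks. Then no secure PRG has an invertible stretch function $l$ with $l(n)-n\to\infty$.

**Corollary 3.** If such an algorithm exists, then there are no one-way functions.

The corollary is immediate from the theorem and Proposition 1.

*Proof.* (Theorem 2.) Suppose $G$ is such a PRG. I will use $A$ to build a test $B$ that breaks it.

**The network.** The schema $I_n$ draws independent uniform $S\in\{0,1\}^n$, $U\in\{0,1\}^{l(n)}$ and $X\in\{0,1\}$. Its query variable is $X$, and its observation is

$$Y=\begin{cases}(G(S),\,U)&\text{if }X=1,\\ (U,\,G(S))&\text{if }X=0.\end{cases}\tag{1}$$

This is a circuit fed with fair bits, so it is an elementary network, constructible in time $\mathrm{poly}(n)$.

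Let $R=G(\{0,1\}^n)$. If $U\notin R$, exactly one half of $Y$ lies in $R$. Every run that produces this observation must have put $G(S)$ in that half, and so has the same value of $X$. Hence

$$U\notin R\quad\Longrightarrow\quad P(X=1\mid Y)=X.\tag{2}$$

**The test.** Given $z$, the test $B$ finds the $n\le|z|$ with $|G(0^n)|=|z|$, and rejects if there is none. Since $l$ is invertible and eventually exceeds $n$, this recovers the seed length for all large $n$. Then $B$ draws $U$ and $X$, forms $Y$ by (1) with $z$ in place of $G(S)$, and accepts if and only if

$$|A(I_n,Y,1)-X|<1/2.$$

This takes polynomial time.

**Uniform input.** If $z$ is uniform, then $Y$ is uniform for either value of $X$, so the output of $A$ is independent of $X$. No number is at distance less than $1/2$ from both 0 and 1. Thus $B$ accepts with probability at most $1/2$.

**Pseudorandom input.** If $z=G(S)$, then $B$ is running the network $I_n$ itself. Let $\mathcal Y_{\rm good}$ be the good set for $I_n$ and $x=1$. Since $|R|\le 2^n$, with probability at least $1-\rho-2^{n-l(n)}$ we have both $Y\in\mathcal Y_{\rm good}$ and $U\notin R$. On each such run, Definition 2 and (2) show that $A$ lands at distance less than $\epsilon\le1/2$ from $X$ with probability greater than $2/3$. The acceptance probabilities on the two kinds of input therefore differ by at least

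$$\frac23\Big(1-\rho-2^{n-l(n)}\Big)-\frac12\;\longrightarrow\;\frac23\Big(\frac14-\rho\Big)>0,\tag{3}$$

which contradicts the security of $G$. $\square$

## 4 Remarks on the hypotheses

These remarks are not needed for Theorem 2.

1. **The range of $\epsilon$ is optimal.** For any $\epsilon>1/2$, the algorithm that always returns $1/2$ satisfies Definition 2.

2. **The theorem extends to every $\rho<1/2$.** Replace $A$ by the median of $k$ independent runs, with $k$ odd. The median is accurate whenever most of the runs are. By Hoeffding's inequality, the factor $2/3$ on the left of (3) becomes $1-e^{-k/18}$. For a large enough constant $k$ we have $(1-e^{-k/18})(1-\rho)>1/2$, so the limit is again positive.

3. **Invertibility of $l$ can be dropped.** Let $B$ choose the least $n\le |z|$ with $|G(0^n)|=|z|$. Since $l$ is unbounded, infinitely many $n$ are the least preimage of $l(n)$. The bound (3) holds for all large $n$ of this kind, which already contradicts Definition 3.
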